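# The Price of an Attention Map: A Sharp Local Lipschitz Lower Bound for Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known bounds say how large the local Lipschitz constant of self-attention can be at a given attention map $P$. We study how small it can be. Let $\sigma_1\geqslant\sigma_2\geqslant\dots$ be the singular values of the value matrix. For all weights and at every input, the constant is at least $\sigma_2(\|P\|_2-1)/(2\sqrt2)$. Conversely, every attention map can be realized with a constant arbitrarily close to $\max\{\sigma_1,\sigma_2\|P\|_2\}$, because the keys can replace $P$ by its Sinkhorn scaling in one value direction. For causal maps with an attention sink we find the exact leading constant. For arbitrary pairwise scores on $N$ tokens, the lower bound loses a factor $\log N$, and this loss is optimal. We also show that a pre-norm head with a bounded local Lipschitz constant must give a sink token a norm of order at least $\sqrt N$.

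## 1 Introduction

This paper studies lower bounds on the spectral norm of the self-attention Jacobian. Yudin, Kudriashov, Gaponov and Rakhuba [1] bound this norm from above in terms of the attention map, and reduce it by regularizing the map. Their approach raises a converse question:

> Once the attention map is fixed, how small can the local Lipschitz constant be?

The Jacobian is the sum of a value term, of norm $\|W^V\|_2\|P\|_2$, and terms that come from differentiating the scores. The score terms can be arbitrarily large at a fixed $P$, so they might cancel the value term. The stakes are highest for attention sinks, where $\|P\|_2$ has order $\sqrt N$. We show that cancellation is always possible in one value direction and never in two.

Our contributions are the following.

- We prove a lower bound that holds at every input and involves only the attention map and the value matrix. A version of it controls all singular values of the Jacobian (Theorem 1).
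- We match the bound for every attention map and every value spectrum, up to an absolute factor and an additive $\|W^V\|_2$ (Theorem 2). For causal maps with a sink, it is asymptotically exact (Theorem 3).
- We extend the bound to arbitrary pairwise scores, including rotary embeddings, at an optimal cost of $\log N$ (Theorem 4).
- We show that the `JaSMin` penalty of [1] does not detect this source of sensitivity, and that pre-norm heads need large token norms to offset it (Section 6).

## 2 Related Work

Kim et al. [2] computed the Jacobian of dot-product self-attention and proved that it is unbounded. Castin et al. [3] obtained an $\mathcal O(\sqrt N)$ bound on balls. Yudin et al. [1] brought the attention map into the upper bound. Emadi [4] later gave a distribution-dependent upper bound in a tokenwise maximum norm.

The lower bounds in [2, 3] concern the supremum over inputs, and are proved by constructing special configurations. Castin et al. also show that the score terms disappear when a generic input is scaled to infinity. We know of no earlier lower bound by the attention map that is uniform over inputs and query-key weights.

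Attention sinks [5] often come with tokens of very large norm, called massive activations [6]. The closest work on this link is by Chen, Lin and Yao [7]. They bound from below the gradient that reaches the *value vector* of a sink, under assumptions on the upstream gradients. They also show that a large token norm *suffices* to damp this gradient. The interpretation of massive activations as gradient regulators is theirs. We treat the full Jacobian, including possible cancellation between its terms, and prove that a large norm is necessary.

Sinkhorn scaling [8] has been used to modify the forward pass of attention [9]. Here it appears in the derivative of unmodified softmax attention. Our result for general scores uses a Schur multiplier estimate of a type familiar from operator Lipschitz theory [10].

## 3 Notation and Background

Let $X\in\mathbb R^{N\times D}$ have rows $x_1,\dots,x_N$, with $N\geqslant2$. Let $A\in\mathbb R^{D\times D}$ be the query-key matrix. Let $W=W^V\in\mathbb R^{D\times d}$ be a nonzero value matrix, with $2\leqslant d\leqslant D$. One head computes

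$$
\mathtt{Attn}(X)=PXW,\qquad P=\mathtt{sm}(XAX^\top),
$$

where $\mathtt{sm}$ is the row-wise softmax. We allow any fixed mask that leaves the diagonal visible. An *attention map* is thus a row-stochastic matrix with positive diagonal, whose zeros are the masked entries. It is *causal* if $P_{ij}>0$ exactly when $j\leqslant i$.

Put $v_j=W^\top x_j$, $\bar v_i=\sum_jP_{ij}v_j$ and $q_i=A^\top x_i$. The Jacobian $\mathcal J$ of the head has the $d\times D$ blocks [2]

$$
\mathcal J_{ij}=P_{ij}\bigl(W^\top+(v_j-\bar v_i)q_i^\top\bigr)+\delta_{ij}\sum_kP_{ik}(v_k-\bar v_i)(Ax_k)^\top. \tag{1}
$$

We call the three summands the value, key and query terms. The local Lipschitz constant at $X$ is $\|\mathcal J\|_2$.

Write $\sigma_1\geqslant\dots\geqslant\sigma_d$ for the singular values of $W$, and set

$$
\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_d),\qquad \Sigma'=\operatorname{diag}(\sigma_2,\dots,\sigma_d).
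$$

After rotating the output space, we may assume $W^\top u_l=\sigma_le_l$ for orthonormal vectors $u_1,\dots,u_d$. We write $P^\circ$ for $P$ with its diagonal set to zero, and $\mathcal J^\circ$ for $\mathcal J$ with its diagonal blocks set to zero. The Ky Fan norm $\|B\|_{(k)}$ is the sum of the $k$ largest singular values of $B$. The letters $c,C$ denote positive absolute constants.

**Definition 1.** The *least local Lipschitz constant* $\Lambda(P,\Sigma)$ is the infimum of $\|\mathcal J\|_2$ over all $D,X,A,W$ such that the attention map equals $P$ and $W$ has singular values $\sigma_1,\dots,\sigma_d$.

The norms of $X$ and $A$, and the rank of $A$, are unrestricted in this infimum.

## 4 A lower bound for the self-attention Jacobian

The bound is a product of two factors, one depending on the attention map and the other on the values.

**Definition 2.** Let

$$
\Delta(P)=\min_{B\text{ diagonal}}\|P-B\|_2,\qquad
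\tau=\max_{2\leqslant m\leqslant d}\left(\frac{m-1}{\sigma_1^{-2}+\dots+\sigma_m^{-2}}\right)^{1/2},
$$

where a term with $\sigma_m=0$ is read as zero.

Taking $m=2$ for the lower estimate and dropping $\sigma_1^{-2}$ for the upper one gives

$$
\sigma_2/\sqrt2\leqslant\tau\leqslant\sigma_2. \tag{2}
$$

If $W$ has orthonormal columns, then $\tau=\sqrt{1-1/d}$. The other factor is close to $\|P\|_2$.

**Lemma 1.** Every attention map satisfies

$$
\tfrac12(\|P\|_2-1)\leqslant\Delta(P)\leqslant\|P\|_2,\qquad \Delta(P)^2\geqslant\|P\|_2^2-4\sqrt N.
$$

**Theorem 1.** For all weights and every input,

$$
\|\mathcal J\|_2\geqslant\tau\,\Delta(P). \tag{3}
$$

Moreover, for every $k$,

$$
\|\mathcal J\|_{(k)}\geqslant\tfrac18\,\|P^\circ\otimes\Sigma'\|_{(k)}. \tag{4}
$$

*Proof.* The lemma and the theorem are proved in Appendix A. ∎

The idea is that the key terms in row $i$ of (1) all vanish on the same hyperplane $q_i^\perp$. Taking a trace over that hyperplane recovers the attention map from the Jacobian.

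**Remark 1.** The proof uses only the form of the off-diagonal blocks. It is therefore unaffected by additive positional biases and residual connections. For a multi-head block $F(X)=X+[\mathtt{Attn}_1,\dots,\mathtt{Attn}_H]W^O$ with $W^O$ of full row rank, multiplying the output by $(W^O)^+$ isolates each head up to a tokenwise term. Hence

$$
\|\mathcal J_F\|_2\geqslant\sigma_{\min}(W^O)\max_h\tau_h\,\Delta(P^h).
$$

### 4.1 How tight is the lower bound?

One might expect $\sigma_1$ in place of $\sigma_2$, since the value term has norm $\sigma_1\|P\|_2$. This fails for every attention map of large norm.

**Theorem 2.** For every attention map $P$ and every $\Sigma$, there is a sequence of heads and inputs, all with attention map $P$ and value spectrum $\Sigma$, whose Jacobians converge to

$$
\sigma_1S\;\oplus\;(P\otimes\Sigma'),
$$

up to permutations and zero columns. Here $S$ is the doubly stochastic matrix obtained from $P$ by Sinkhorn iteration.

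*Proof.* The construction is given in Appendix B. ∎

The construction can start from any head that produces $P$, and it raises the rank of the query-key matrix by at most one. Since $\|S\|_2=1$, combining the two theorems with (2) and Lemma 1 answers our question.

**Corollary 1.** For every $P$ and $\Sigma$,

$$
\frac{\sigma_2}{2\sqrt2}\bigl(\|P\|_2-1\bigr)\;\leqslant\;\Lambda(P,\Sigma)\;\leqslant\;\max\{\sigma_1,\ \sigma_2\|P\|_2\}.
$$

If $P$ is causal, the right-hand side is at most $4\Lambda(P,\Sigma)$.

For the last claim, the first output of a causal head is $W^\top x_1$. Thus $\Lambda\geqslant\sigma_1$, and $\sigma_2\|P\|_2\leqslant2\sqrt2\Lambda+\sigma_1\leqslant4\Lambda$.

The limit in Theorem 2 differs from $0\oplus(P^\circ\otimes\Sigma')$ by a matrix of norm at most $\sigma_1$. So one construction also matches (4) for all $k$, up to the factor $8$ and an additive $k\sigma_1$.

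Under a causal mask, different rows can cancel different value directions. The best allocation of rows to directions produces exactly $\tau$.

**Theorem 3.** For every causal attention map $P$ and every $\Sigma$,

$$
\bigl|\Lambda(P,\Sigma)^2-\tau^2\|P\|_2^2\bigr|\leqslant4\sigma_1^2\sqrt N.
$$

For each $\Sigma$, the factor $\tau$ in (3) is the largest one valid for all $N$, even among unmasked heads.

*Proof.* The argument is given in Appendix C. ∎

If one token receives average attention $\alpha$, then $\|P\|_2^2\geqslant\alpha^2N$. For fixed $\alpha>0$ and fixed $\Sigma$ with $\sigma_2>0$, causal maps therefore satisfy $\Lambda=(1+\mathcal O(N^{-1/2}))\,\tau\|P\|_2$.

### 4.2 Comparison with existing bounds

Write $\mathcal M(p)=\operatorname{diag}(p)-pp^\top$. The upper bound of [1, Theorem 3] is

$$
\|\mathcal J\|_2\leqslant\sigma_1\bigl(\|P\|_2+\mathcal E\bigr),\qquad
\mathcal E=2\|X\|_2^2\|A\|_2\max_i\|\mathcal M(P_{i,:})\|_2.
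$$

Its proof and the reverse triangle inequality give $\|\mathcal J\|_2\geqslant\sigma_1(\|P\|_2-\mathcal E)$. This says nothing once $\mathcal E\geqslant\|P\|_2$, whereas Theorem 1 holds at every score scale.

For $W=I$, Proposition 3.4 of [3] gives a lower bound of order $\sqrt N$ on the Lipschitz constant over a large ball, under a condition on the real eigenvalues of $A$. Theorem 1 gives this order at *every* input with a sink, for every $A$ and every $W$ of rank at least two.

## 5 General score functions

Rotary embeddings and query-key normalization do not give a single bilinear form $A$. To cover them, let the score of the pair $(i,j)$ be $f_{ij}(x_i,x_j)$, for arbitrary differentiable functions $f_{ij}$. The off-diagonal blocks become

$$
\mathcal J_{ij}=P_{ij}\bigl(W^\top+(v_j-\bar v_i)g_{ij}^\top\bigr),\qquad i\neq j, \tag{5}
$$

where $g_{ij}$ is the gradient of $f_{ij}$ in its second argument. The key terms in a row need no longer vanish on a common hyperplane. This allows more cancellation, but only by a logarithmic factor.

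**Theorem 4.** For arbitrary pairwise scores and at every input,

$$
\|\mathcal J\|_2\geqslant c\,\frac{\sigma_2\|P^\circ\|_2}{\log N}.
$$

For infinitely many $N$, there are masked examples with $W=I_2$, $\|P^\circ\|_2\to\infty$ and $\|\mathcal J\|_2\leqslant C\|P^\circ\|_2/\log N$.

*Proof.* Both parts are proved in Appendix D. ∎

## 6 Consequences for `JaSMin` and for token norms

**Row-wise regularization.** The `JaSMin` penalties of [1] depend only on the sorted entries $p_{(1)}\geqslant p_{(2)}\geqslant\dots$ of each row. The basic one is $\max_i\log g_1(P_{i,:})$, where $g_1(p)=p_{(1)}(1-p_{(1)}+p_{(2)})$. For $0<\eta<1$, consider

$$
P=(1-\eta)I+\tfrac\eta N\mathbf 1\mathbf 1^\top,\qquad
P'=(1-\eta)\mathbf 1e_1^\top+\tfrac\eta N\mathbf 1\mathbf 1^\top.
$$

Their sorted rows agree, and each row has $g_1\leqslant\eta$. Yet

$$
\Lambda(P,\Sigma)\leqslant\sigma_1,\qquad \Lambda(P',\Sigma)\geqslant\tau(1-\eta)\sqrt{N-1}.
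$$

The penalty can thus tend to $-\infty$ along maps whose every realization has sensitivity of order at least $\sigma_2\sqrt N$. This is consistent with the upper bound in [1], which contains $\|P\|_2$. It shows that a penalty on the attention map must also control that term.

**Pre-normalization.** Suppose the head receives $x_j=z_j/n_j$, where $n_j=\|z_j\|_2/\sqrt D>0$. Learned gains are absorbed into the weights. The Jacobian with respect to the raw tokens $z_j$ has blocks

$$
\mathcal J^{\rm pre}_{ij}=\frac1{n_j}\,\mathcal J_{ij}\left(I-\frac{z_jz_j^\top}{\|z_j\|_2^2}\right).
$$

**Theorem 5.** For arbitrary pairwise scores and at every input,

$$
\|\mathcal J^{\rm pre}\|_2\geqslant\frac{\sigma_3}{\sqrt2}\max_j\frac{\|P^\circ_{:,j}\|_2}{n_j},\qquad
\|\mathcal J^{\rm pre}\|_2\geqslant c\,\frac{\sigma_3\|P^\circ\operatorname{diag}(n)^{-1}\|_2}{\log N},
$$

where $\sigma_3=0$ if $d=2$. Conversely, for dot-product scores, if $n_j^2\geqslant1+\sum_iP_{ij}$ for all $j$, then

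$$
\|\mathcal J^{\rm pre}\|_2\leqslant\sigma_1\bigl(1+3D\|A\|_2\bigr).
$$

*Proof.* The three estimates are derived in Appendix E. ∎

Suppose token $j$ receives average attention $\alpha$ from the other tokens, and the local Lipschitz constant is at most $L$. The first inequality forces

$$
n_j\geqslant\frac{\sigma_3\,\alpha}{L}\sqrt{\frac{N-1}{2}}.
$$

In the other direction, rescaling the tokens to $n_j^2=1+\sum_iP_{ij}$ changes neither the attention map nor the output. It gives a constant independent of $N$, with every $n_j\leqslant\sqrt{N+1}$ and with the mean of $n_j^2$ equal to $2$. For fixed dot-product weights with $\sigma_3>0$, a sink norm of order $\sqrt N$ is therefore both necessary and sufficient.

## 7 Conclusion

Up to absolute factors and an additive $\sigma_1$, the least local Lipschitz constant compatible with an attention map $P$ is $\sigma_2\|P\|_2$. For causal maps with a sink, the exact leading factor is $\tau$. General pairwise scores can lower the bound by a logarithm and no more.

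The lower bounds need no assumptions on the weights. The matching constructions use large norms, and we do not claim that training finds them. All results concern one block, so they do not exclude cancellation between layers. The example in Theorem 4 uses $d=2$ and unrestricted scores. We do not know whether the logarithm is needed for rotary embeddings of fixed dimension, or when $W$ has at least $\log N$ comparable singular values.

## A Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Put $\lambda=\|P\|_2$. Since $P\mathbf 1=\mathbf 1$, we have $\lambda\geqslant1$. Clearly $\Delta(P)\leqslant\lambda$.

Let $B$ attain the minimum in Definition 2. Removing the diagonal of a matrix at most doubles its norm, so $\lambda-1\leqslant\|P^\circ\|_2\leqslant2\|P-B\|_2$.

By Perron–Frobenius, there are nonnegative unit vectors $w,y$ with $Pw=\lambda y$ and $P^\top y=\lambda w$. Row-stochasticity gives

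$$
\|y\|_\infty\leqslant1/\lambda,\qquad \|w\|_1=\|y\|_1/\lambda\leqslant\sqrt N/\lambda.
$$

Also $|B_{ii}|\leqslant1+\Delta(P)\leqslant2\lambda$. Therefore

$$
\Delta(P)\geqslant y^\top(P-B)w\geqslant\lambda-2\sqrt N/\lambda.
$$

If the right-hand side is nonnegative, squaring proves the last claim. Otherwise $\lambda^2<2\sqrt N$ and the claim is trivial. ∎

**Proof of (3).** Fix $m\geqslant2$ with $\sigma_m>0$. Let

$$
G=[u_1/\sigma_1,\dots,u_m/\sigma_m],\qquad E=[e_1,\dots,e_m],
$$

so that $W^\top G=E$. For each $i$, choose an orthogonal projector $\Pi_i$ of rank $m-1$ on $\mathbb R^m$ with $\Pi_iG^\top q_i=0$. By (1),

$$
\mathcal J_{ij}G\Pi_i=P_{ij}E\Pi_i\qquad(j\neq i).
$$

Define an $N\times N$ matrix by

$$
B_{ij}=\frac1{m-1}\bigl\langle E\Pi_i,\ \mathcal J_{ij}G\bigr\rangle_F.
$$

It agrees with $P$ off the diagonal, so $\|B\|_2\geqslant\Delta(P)$.

Since $\|E\Pi_i\|_F^2=m-1$, Cauchy–Schwarz gives, for every unit vector $w$,

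$$
\begin{aligned}
\|Bw\|_2^2
&\leqslant\frac1{m-1}\sum_i\Bigl\|\sum_jw_j\mathcal J_{ij}G\Bigr\|_F^2\\
&=\frac1{m-1}\sum_{l\leqslant m}\sigma_l^{-2}\|\mathcal J(w\otimes u_l)\|_2^2
\leqslant\frac{\sum_{l\leqslant m}\sigma_l^{-2}}{m-1}\,\|\mathcal J\|_2^2.
\end{aligned}
$$

Optimizing over $w$ and $m$ proves (3). ∎

**Proof of (4).** Ky Fan norms do not increase when a matrix is multiplied by contractions or replaced by its block-diagonal part. In particular, $\|\mathcal J^\circ\|_{(k)}\leqslant2\|\mathcal J\|_{(k)}$.

For each $r$ with $\sigma_{2r}>0$, put

$$
G_r=\Bigl[\tfrac{\sigma_{2r}}{\sigma_{2r-1}}u_{2r-1},\ u_{2r}\Bigr],\qquad
E_r=[e_{2r-1},e_{2r}],\qquad
K^r_{ij}=E_r^\top\mathcal J^\circ_{ij}G_r.
$$

The concatenations of the $G_r$ and of the $E_r$ are contractions. Hence $\|\bigoplus_rK^r\|_{(k)}\leqslant2\|\mathcal J\|_{(k)}$.

Choose a unit vector $a_{ri}\in\mathbb R^2$ orthogonal to $G_r^\top q_i$. By (1),

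$$
\sigma_{2r}P^\circ_{ij}=a_{ri}^\top K^r_{ij}a_{ri}=\sum_{b=1}^2(a_{ri})_b\,a_{ri}^\top K^r_{ij}e_b.
$$

For each $b$, the summand is obtained by multiplying $K^r$ on both sides by block-diagonal contractions. Thus

$$
\|P^\circ\otimes\operatorname{diag}(\sigma_2,\sigma_4,\dots)\|_{(k)}\leqslant4\|\mathcal J\|_{(k)}.
$$

Since $\sigma_{2r+1}\leqslant\sigma_{2r}$, the same bound holds for $\operatorname{diag}(\sigma_3,\sigma_5,\dots)$. Adding the two bounds gives (4). ∎

## B Proof of Theorem 2

We first show that the values and the key terms can be prescribed without changing the attention map.

**Lemma 2.** Let $P$ be an attention map, let $v_j\in\operatorname{range}\Sigma$ and $t_i\in\mathbb R^d$ be arbitrary, and put $\bar v_i=\sum_jP_{ij}v_j$. After appending zero columns, the block matrix

$$
T_{ij}=P_{ij}\bigl(I+(v_j-\bar v_i)t_i^\top\bigr)\Sigma \tag{6}
$$

is a limit of Jacobians with attention map $P$ and value spectrum $\Sigma$. In particular, $\Lambda(P,\Sigma)\leqslant\|T\|_2$.

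*Proof.* Take vectors $y_j$ and a matrix $A_0$ whose scores $y_i^\top A_0y_j$ produce $P$. One choice is $y_j=e_j$, with $(A_0)_{ij}=\log P_{ij}$ on the unmasked entries.

Split each token into four blocks $x=(x^1,x^2,x^3,x^4)$, the first three in $\mathbb R^d$. For $\varepsilon>0$, define

$$
W^\top x=\Sigma x^1,\qquad
x^\top A\tilde x=\varepsilon\bigl\langle x^3,\ \Sigma\tilde x^1-\varepsilon\tilde x^2\bigr\rangle+\varepsilon^2(x^4)^\top A_0\tilde x^4.
$$

Use the input $x_j=(\Sigma^+v_j,\ v_j/\varepsilon,\ t_j/\varepsilon,\ y_j/\varepsilon)$. Its values are $v_j$ and its scores are $y_i^\top A_0y_j$, so its attention map is exactly $P$. Moreover,

$$
Ax_j=(0,0,0,\varepsilon A_0y_j),\qquad q_i=(\Sigma t_i,\ -\varepsilon t_i,\ 0,\ \varepsilon A_0^\top y_i).
$$

By (1), $\mathcal J_{ij}\to[T_{ij},0,0,0]$ as $\varepsilon\to0$. ∎

For a positive vector $r\in\mathbb R^N$, take $v_j=r_je_1$ and $t_i=e_1/(Pr)_i$. Every block in (6) is then diagonal. Grouping by value coordinate gives

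$$
T=\sigma_1P^{(r)}\oplus(P\otimes\Sigma'),\qquad P^{(r)}_{ij}=\frac{P_{ij}r_j}{(Pr)_i}.
$$

The Sinkhorn–Knopp theorem [8] states that alternately normalizing the rows and columns of a nonnegative square matrix with positive diagonal converges to a doubly stochastic matrix $S$. Each row-normalized iterate has the form $P^{(r)}$. Applying Lemma 2 along these iterates proves Theorem 2.

All $t_i$ here are multiples of $e_1$. The inner product in the definition of $A$ may therefore be replaced by the product of first coordinates, which gives $\operatorname{rank}A\leqslant\operatorname{rank}A_0+1$. ∎

## C Proof of Theorem 3

Theorem 1 and Lemma 1 give $\Lambda^2\geqslant\tau^2\|P\|_2^2-4\sigma_1^2\sqrt N$. We now prove the upper bound.

**Cancelling one direction in each row.** Assign to each row $i$ an index $\ell(i)$ with $\sigma_{\ell(i)}>0$, and put $a_i=e_{\ell(i)}$. In Lemma 2, take

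$$
v_j=M^ja_j,\qquad t_i=\frac{a_i}{P_{ii}M^i},\qquad M\to\infty.
$$

Causality gives $\bar v_i=P_{ii}M^ia_i+\mathcal O(M^{i-1})$. Thus $(v_j-\bar v_i)t_i^\top$ tends to $-a_ia_i^\top$ for $j<i$, and to $(P_{ii}^{-1}-1)a_ia_i^\top$ for $j=i$. Consequently,

$$
T_{ij}\to\bigl(P_{ij}(I-a_ia_i^\top)+\delta_{ij}a_ia_i^\top\bigr)\Sigma.
$$

The limit is $\bigoplus_l\sigma_lP_l$, where $P_l$ is obtained from $P$ by replacing each row with $\ell(i)=l$ by $e_i^\top$. Writing $p_i^\top$ for the rows of $P$, we obtain

$$
\Lambda^2\leqslant\max_l\ \sigma_l^2\Bigl(1+\Bigl\|\sum_{i:\,\ell(i)\neq l}p_ip_i^\top\Bigr\|_2\Bigr). \tag{7}
$$

**Choosing the directions.** Let $m$ be the number of indices with $\sigma_l>\tau$. By the definition of $\tau$, and trivially if $m\leqslant1$,

$$
\sum_{l\leqslant m}\bigl(1-\tau^2/\sigma_l^2\bigr)\leqslant1.
$$

So there is a probability vector $\theta$, supported on $\{l:\sigma_l>0\}$, with $\sigma_l^2(1-\theta_l)\leqslant\tau^2$ for all $l$.

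Draw the indices $\ell(i)$ independently from $\theta$, and put

$$
Z_l=\sum_{i:\,\ell(i)\neq l}p_ip_i^\top-(1-\theta_l)P^\top P.
$$

Each $Z_l$ is a sum of independent centered matrices, so

$$
\sum_l\mathbb E\|Z_l\|_F^2=\sum_l\theta_l(1-\theta_l)\sum_i\|p_i\|_2^4\leqslant N.
$$

Some assignment therefore has $\|Z_l\|_2\leqslant\sqrt N$ for every $l$. For this assignment, (7) gives

$$
\Lambda^2\leqslant\tau^2\|P\|_2^2+\sigma_1^2(1+\sqrt N).
$$

**Optimality of $\tau$.** Take causal maps with $P_{i1}\geqslant1/2$ for all $i$. Then $\|P\|_2^2\geqslant N/4$. By the construction above and Lemma 1, we can choose $v_j,t_i$ so that $\|T\|_2/\Delta(P)\to\tau$ as $N\to\infty$.

For fixed $v_j,t_i$, both $T$ and $\Delta(P)$ are continuous in $P$. We may therefore replace each $P$ by a nearby positive row-stochastic matrix and apply Lemma 2 without a mask. ∎

## D Proof of Theorem 4

For a kernel $k$, let $\gamma(k)$ be the infimum of $\sup_z\|a(z)\|\cdot\sup_w\|b(w)\|$ over Hilbert space factorizations $k(z,w)=\langle a(z),b(w)\rangle$. This is a norm. Compressing $B\otimes I$ shows that

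$$
\bigl\|[k(z_i,w_j)B_{ij}]\bigr\|_2\leqslant\gamma(k)\|B\|_2 \tag{8}
$$

for every matrix $B$ and all points $z_i,w_j$, with repetitions allowed.

The next lemma is a finite-set counterpart of the Schatten-class estimates in [10]. We include a direct proof. It combines IMS localization [11] with the smallest-disc argument used for geometric separators [12].

**Lemma 3.** Let $\psi:\mathbb R^2\to\mathbb R$ be smooth away from $0$, with $\psi(tz)=\psi(z)$ for $t>0$. On any set of at most $n$ points, where $n\geqslant2$, the kernel $k(z,w)=\psi(w-z)$ satisfies $\gamma(k)\leqslant C_\psi\log n$.

*Proof.* Let $\Gamma(n)$ be the supremum of $\gamma(k)$ over sets of at most $n$ points. Trivially $\Gamma(n)\leqslant\sqrt n\,\|\psi\|_\infty$.

Take a set $Z$ of $n>10$ points, and a smallest closed disc $B_1$ containing at least $n/10$ of them. Its radius is positive. By translation and scaling, we may assume that it is the unit disc.

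The concentric disc $B_2$ of radius $2$ is covered by nine squares of side $4/3$, hence by nine discs of radius less than $1$. By minimality, both $Z\cap B_2$ and $Z\setminus B_1$ have at most $9n/10$ points.

Fix a smooth function $h$ equal to $0$ on $B_1$ and to $\pi/2$ outside $B_2$. Then

$$
k(z,w)=k(z,w)\cos h(z)\cos h(w)+k(z,w)\sin h(z)\sin h(w)+e(z,w),
$$

where $e(z,w)=k(z,w)\bigl(1-\cos(h(z)-h(w))\bigr)$.

Take factorizations $(a_1,b_1)$ of $k$ on $Z\cap B_2$ and $(a_2,b_2)$ on $Z\setminus B_1$. Scale each so that its two factors have equal suprema, and extend them by zero. The vectors $(a_1\cos h,\,a_2\sin h)$ and $(b_1\cos h,\,b_2\sin h)$ show that the first two terms together have $\gamma$-norm at most $\Gamma(9n/10)$.

It remains to bound $e$. For $s\leqslant2$, the derivatives of order $s$ in $z$ of its two factors are, respectively,

$$
\mathcal O_\psi\bigl(|z-w|^{-s}\bigr)\qquad\text{and}\qquad\mathcal O\bigl(\min\{1,|z-w|\}^{2-s}\bigr).
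$$

Hence $e(\cdot,w)$ is continuously differentiable, and its weak derivatives up to order two are bounded uniformly in $w$. In particular, it is uniformly bounded in the Sobolev space $H^2(B_2)$.

Point evaluations are uniformly bounded functionals on this Hilbert space. This gives a factorization of $e$ on $B_2\times\mathbb R^2$ of norm $\mathcal O_\psi(1)$. The same argument applies on $\mathbb R^2\times B_2$. Since $e$ vanishes when both points lie outside $B_2$, we get $\gamma(e)=\mathcal O_\psi(1)$.

Thus $\Gamma(n)\leqslant\Gamma(9n/10)+\mathcal O_\psi(1)$, and iteration proves the lemma. ∎

**The lower bound.** Assume $\sigma_2>0$. Put $G=[(\sigma_2/\sigma_1)u_1,u_2]$ and $E=[e_1,e_2]$. By (5),

$$
K_{ij}:=E^\top\mathcal J^\circ_{ij}G=P^\circ_{ij}\bigl(\sigma_2I+\zeta_{ij}g_{ij}^\top G\bigr),\qquad \zeta_{ij}=E^\top v_j-E^\top\bar v_i,
$$

and $\|K\|_2\leqslant2\|\mathcal J\|_2$.

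For $\zeta\neq0$, let $\Pi(\zeta)$ be the orthogonal projector onto $\zeta^\perp\subset\mathbb R^2$, and let $\Pi(0)=I/2$. Then $\Pi(\zeta)\zeta=0$ and $\operatorname{tr}\Pi(\zeta)=1$, so

$$
\sigma_2P^\circ_{ij}=\operatorname{tr}\bigl(\Pi(\zeta_{ij})K_{ij}\bigr).
$$

The trace is a sum of four terms of the form (8). Lemma 3 applies to each entry of $\Pi$ on the at most $2N$ points $E^\top v_j,\ E^\top\bar v_i$. Hence $\sigma_2\|P^\circ\|_2\leqslant C\log N\,\|\mathcal J\|_2$.

**Sharpness.** Let $H_{ij}=1/(i-j+\frac12)$ for $1\leqslant i,j\leqslant n$. This is a section of a Toeplitz matrix whose symbol has modulus $\pi$, so $\|H\|_2\leqslant\pi$. Every row sum of $[|H_{ij}|]$ has order $\log n$. Put $\kappa=(2\max_i\sum_j|H_{ij}|)^{-1}$.

Use $W=I_2$ and $N=n+n^2$ tokens of two kinds.

- There are $n$ source tokens. Source $j$ attends only to itself and has value $M^je_2$.
- For each $i\leqslant n$, there are $n$ tokens of type $i$. Each gives weight $\kappa|H_{ij}|$ to source $j$, and the remaining weight, at least $1/2$, to itself. Choose its value so that its output is $M^{i+1/2}e_1$.

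Then $\|P^\circ\|_2=\kappa\sqrt n\,\|[|H_{ij}|]\|_2\geqslant c\sqrt n$.

Put $\zeta_{ij}=M^je_2-M^{i+1/2}e_1$. From a token of type $i$ to source $j$, use the score

$$
f(x,x')=\log(\kappa|H_{ij}|)-\frac{2\langle\zeta_{ij},\,x'-M^je_2\rangle}{\|\zeta_{ij}\|_2^2}.
$$

Let each self-score be the constant logarithm of the prescribed weight, and mask all other pairs. These scores produce $P$, and the diagonal blocks of $\mathcal J$ have norm at most $1$.

By (5), the nonzero off-diagonal blocks are

$$
\kappa|H_{ij}|\left(I-\frac{2\zeta_{ij}\zeta_{ij}^\top}{\|\zeta_{ij}\|_2^2}\right).
$$

As $M\to\infty$, the direction of $\zeta_{ij}$ tends to $-e_1$ if $i\geqslant j$, and to $e_2$ otherwise. In both cases the block tends to $\kappa H_{ij}\operatorname{diag}(-1,1)$. For large $M$,

$$
\|\mathcal J\|_2\leqslant2+\pi\kappa\sqrt n\leqslant C\|P^\circ\|_2/\log N.\qquad∎
$$

## E Proof of Theorem 5

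For the lower bounds, assume $\sigma_3>0$. For each $j$, choose a plane

$$
F_j\subset\operatorname{span}(u_1,u_2,u_3)\cap z_j^\perp.
$$

For $a\in F_j$, we have $\mathcal J^{\rm pre}_{ij}a=\mathcal J_{ij}a/n_j$ and $\|W^\top a\|_2\geqslant\sigma_3\|a\|_2$.

**One column.** Fix $j$. For each $i\neq j$, some unit vector $a\in F_j$ is orthogonal to $g_{ij}$. By (5), $\|\mathcal J^{\rm pre}_{ij}a\|_2\geqslant\sigma_3P_{ij}/n_j$.

The restriction of the $j$-th block column to $F_j$ therefore has squared Frobenius norm at least $\sigma_3^2\|P^\circ_{:,j}\|_2^2/n_j^2$. Since $\dim F_j=2$, this squared norm is at most $2\|\mathcal J^{\rm pre}\|_2^2$. This proves the first inequality.

**The whole map.** Identify $\operatorname{span}(e_1,e_2,e_3)$ with $\mathbb R^3$, and let $E$ be its inclusion into $\mathbb R^d$. Let $b_j$ be a unit normal to the plane $W^\top F_j\subset\mathbb R^3$. There is a contraction $G_j:\mathbb R^3\to F_j$ with $E^\top W^\top G_j=\sigma_3(I-b_jb_j^\top)$. For $i\neq j$, put

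$$
K_{ij}=E^\top\mathcal J^{\rm pre}_{ij}G_j=\frac{P_{ij}}{n_j}\Bigl(\sigma_3(I-b_jb_j^\top)+\zeta_{ij}g_{ij}^\top G_j\Bigr),\qquad\zeta_{ij}=E^\top(v_j-\bar v_i),
$$

and let $K_{ii}=0$. Then $\|K\|_2\leqslant2\|\mathcal J^{\rm pre}\|_2$.

For $\zeta\in\mathbb R^3$, apply the map $\Pi$ of Appendix D to the projection of $\zeta$ onto each of the three coordinate planes. Extend the results by zero to $3\times3$ matrices, and call their sum $\Theta(\zeta)$. Then

$$
\Theta(\zeta)\zeta=0,\qquad\operatorname{tr}\Theta(\zeta)=3,\qquad\Theta(\zeta)\preceq2I.
$$

It follows that

$$
\operatorname{tr}\bigl(\Theta(\zeta_{ij})K_{ij}\bigr)=\frac{\sigma_3P^\circ_{ij}}{n_j}\bigl(3-b_j^\top\Theta(\zeta_{ij})b_j\bigr)\geqslant\frac{\sigma_3P^\circ_{ij}}{n_j}.
$$

By (8) and Lemma 3, the matrix on the left has norm at most $C\log N\,\|\mathcal J^{\rm pre}\|_2$. The spectral norm is monotone on nonnegative matrices, so the second inequality follows.

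**The upper bound.** Put $\rho=D\|A\|_2$. Since $\|x_j\|_2=\sqrt D$, the value and key terms in block $(i,j)$ of (1) together have norm at most $\sigma_1(1+2\rho)P_{ij}$.

The query term is $W^\top C_iA^\top$, where $C_i$ is the covariance of the tokens under row $i$ of $P$. As $\|C_i\|_2\leqslant D$, its norm is at most $\sigma_1\rho$. Bounding a block matrix by the matrix of its block norms gives

$$
\|\mathcal J^{\rm pre}\|_2\leqslant\sigma_1(1+2\rho)\|P\operatorname{diag}(n)^{-1}\|_2+\frac{\sigma_1\rho}{\min_jn_j}.
$$

By Jensen's inequality, $\|Pw\|_2^2\leqslant\sum_j\bigl(\sum_iP_{ij}\bigr)w_j^2$. The hypothesis thus gives $\|P\operatorname{diag}(n)^{-1}\|_2\leqslant1$ and $\min_jn_j\geqslant1$. Hence $\|\mathcal J^{\rm pre}\|_2\leqslant\sigma_1(1+3\rho)$. ∎
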